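# Globally optimal design of Markov decision problems by value iteration: smooth families with fixed support and generic prices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A finite Markov decision problem is to be designed, and then operated at minimal average cost. Its data are $C^2$ functions of $d$ design parameters ranging over a cube. The set of possible transitions does not depend on the design, and each parameter carries a unit price. No convexity, unimodality, unichain or aperiodicity condition is imposed.

We give a value-iteration scheme which, supplied with bounds on derivatives and on first-passage quantities, finds a globally $\varepsilon$-optimal design with guaranteed error bounds. For almost every price vector it converges to the global optimum geometrically in the total number of iterations. For prices uniform on a cube of side $\sigma$, with $\varepsilon\le\sigma\le1$, the expected number of iterations is $O(\sigma^{-d/2}(1+\log(\sigma/\varepsilon)))$. The constant depends on the supplied bounds and on $d$. The order is optimal among always-correct methods that inspect the data pointwise.

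For fixed $d$, and polynomial data with polynomially bounded derivatives (logarithmic derivatives for the probabilities), we also obtain an exact solution in smoothed polynomial time. Only the $d$ prices are perturbed, and no mixing or hitting time enters.

KEY WORDS & PHRASES: *parametric Markov decision problems; multichain value iteration; global optimization; geometric convergence; smoothed analysis.*

## 1. INTRODUCTION AND SUMMARY

This paper studies the joint choice of a design and an operating policy for a Markov Decision Problem (MDP). The state space is $\Omega=\{1,\dots,N\}$, the system starts in state 1, and $K(i)$ is the finite set of actions in state $i$. A *design* $\alpha\in A=[0,1]^d$ determines the one-step costs $c_i^k(\alpha)\in[0,1]$ and the transition probabilities $P_{ij}^k(\alpha)$. Let $g^*(\alpha)$ be the vector of minimal long-run average costs. Given a *price vector* $\xi\in\mathbb R^d$, the problem is to find

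$$F_\xi^*=\min_{\alpha\in A}F_\xi(\alpha),\qquad F_\xi(\alpha)=g_1^*(\alpha)+\xi\cdot\alpha .\tag{1.1}$$

Discounting, a nonlinear design cost and a random initial state can all be brought into this form (see the appendix). The function $F_\xi$ is a minimum over exponentially many policies. In general it is neither differentiable nor unimodal, and each of its values requires the solution of an MDP.

EXAMPLE 1. A reservoir or a repair facility is dimensioned once and then controlled indefinitely. This is example 2 of FEDERGRUEN and SCHWEITZER [10]. They proposed to solve the whole problem by one value-iteration scheme, whose data follow a direct search over $\alpha$. Their main theorem describes undiscounted value iteration when the data converge geometrically. It does not show that the search produces such data, or that their limit is a globally optimal design.

EXAMPLE 2. In parameter synthesis, one chooses $\alpha$ so as to optimize the probability of reaching a target, which is an average cost in a multichain model. For fixed $d$ the uncontrolled problem is solvable in polynomial time (HUTSCHENREITER, BAIER and KLEIN [12]). The controlled threshold problem is in NP (JUNGES et al. [14]), and the survey [13] lists its complexity as open.

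EXAMPLE 3. Minimizing the steady-state variance plus a multiple of the mean (FILAR, KALLENBERG and LEE [11]) is a case of (1.1) with $d=1$. The price is proportional to the weight of the mean (see the appendix). XIA and MA [21] give a global algorithm that solves a sequence of auxiliary MDP's.

Gradient methods for design problems, such as that of CHEN et al. [6], regularize the MDP and aim at stationary points. The region refinement of QUATMANN et al. [19] is global, and solves an auxiliary game for every region. For exactly computable functions, branch and bound with second-order bounds is known to keep boundedly many cells per scale near a nondegenerate minimum (DU and KEARFOTT [9]; cf. MUNOS [17]).

Two obstacles separate this last fact from the proposal in [10]. First, designs at distance $h$ must be compared with accuracy $h^2$, whereas the solution at one is in general only an $O(h)$ approximation to the solution at the other. Second, undiscounted value iteration has no geometric rate that is uniform in the costs; see ZUREK and CHEN [22] for nonasymptotic bounds. Suppose, for instance, that in state 1 one may either stay at cost $\alpha$, or pay 1 to enter a cost-free absorbing state. Then $g_1^*=0$, but the $t$-th iterate from zero is $\min(t\alpha,1)$. Its increments are wrong for about $1/\alpha$ steps.

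In sections 2–4 we assume the following. Here $\partial_l=\partial/\partial\alpha_l$, and a *policy* is stationary and pure.

**(A1)** The data are $C^2$ on $A$, and for some $L\ge1$ and all $i,k,l$,
$$|\partial_l^2c_i^k|\le L^2,\qquad \sum_j|\partial_lP_{ij}^k|\le L,\qquad \sum_j|\partial_l^2P_{ij}^k|\le L^2 .$$

**(A2)** There are $H\ge1$ and $0<\mu\le1$ with the following property. Take any design, any policy, and any set $S$ that the resulting chain $(X_t)$ can reach from every state. Let $\tau\ge0$ be the first entrance time of $S$. Then $E_i\tau\le H$ for all $i$, and each probability $\Pr_1\{X_\tau=j\}$ is either zero or at least $\mu$.

Condition (A2) holds whenever the family has *fixed support*, i.e. each $P_{ij}^k$ is either identically zero or positive throughout $A$. Indeed, if $\pi>0$ bounds the positive ones from below, one may take $H=N\pi^{-N}$ and $\mu=\pi^N$. Any number of recurrent classes, and any periods, are allowed.

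Section 3 gives a refinement step that consists of a fixed number of value-iteration sweeps. It moves the current vectors by no more than a multiple of their infeasibility, even when they are far from optimal. This is what allows the vectors of neighbouring designs to be interpolated, although relative values are not unique.

Section 4 contains the main result, theorem 2. Under (A1) and (A2), and for almost every $\xi$, a total of $O(\log(1/\varepsilon))$ sweeps solves (1.1) globally to accuracy $\varepsilon$. The geometric convergence of the data, which is a hypothesis in [10], thus becomes a conclusion. We also determine the optimal order of the expected work under random prices.

Section 5 replaces sweeps by linear programs and removes all dependence on $H$ and $\mu$. For fixed $d$, fixed support and polynomial data satisfying the derivative bounds (B) stated there, it solves (1.1) exactly in smoothed polynomial time, in the sense of BEIER and VÖCKING [5]. A related result for low-rank quasi-concave minimization, under a different perturbation, is due to KELNER and NIKOLOVA [15].

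The constants are large, and grow at least exponentially with $d$. The scheme of section 4 must be given $L$, $H$ and $\mu$. We do not settle the worst-case question of example 2.

## 2. NOTATION AND PRELIMINARIES

Inequalities and minima of vectors are componentwise, and a scalar added to a vector is added to each component. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$ and $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. For a fixed design, which we suppress, let

$$Tx_i=\min_{k\in K(i)}\Big[c_i^k+\sum_jP_{ij}^kx_j\Big],\qquad Ux_i=\min_{k\in K(i)}\sum_jP_{ij}^kx_j .$$

A *sweep* is one evaluation of $T$ or $U$. Both operators are monotone and commute with the addition of scalars.

A policy $f$ has cost vector $c(f)$, transition matrix $P(f)$, Cesàro limit $\Pi(f)$ and average cost $g(f)=\Pi(f)c(f)$. We recall (PUTERMAN [18], ch. 9) that

$$g^*=\min_fg(f),\qquad g^*=Ug^*,\qquad g^*+v\le Tv\ \text{ for some }v.\tag{2.1}$$

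Call $z$ *subharmonic* if $z\le Uz$. Then $z(X_t)$ is a bounded submartingale under every policy, and $z\le\Pi(f)z$. Hence

$$z\text{ subharmonic},\quad z\le y,\quad \Pi(f)y\le g(f)\text{ for all }f\quad\Longrightarrow\quad z\le g^*.\tag{2.2}$$

Suppose $\partial_l^2u\le\kappa$ for all $l$ on a cube of side $h$ with edges parallel to the axes, where $\kappa\ge0$. Linear interpolation in one coordinate after another gives, throughout the cube,

$$u(\alpha)\ge\min\{u(x)\mid x\text{ a vertex}\}-d\kappa h^2/8.\tag{2.3}$$

For an operator $R$ and a vector $y$, put $R^{[0]}y=y$ and $R^{[t+1]}y=\min(y,R(R^{[t]}y))$. This is value iteration for a stopping problem. The symbol $T-\gamma$ denotes the operator $x\mapsto Tx-\gamma$.

**LEMMA 1.** *Let $R=U$, or let $R=T-\gamma$ for a vector $\gamma\le g^*$.*

(a) *$R^{[t]}y$ decreases to a limit $\bar x=R^{[\infty]}y$, which is the largest $x$ with $x\le y$ and $x\le Rx$. Let $S=\{i\mid\bar x_i=y_i\}$. There is a policy $f$ that attains the minimum in $\bar x_i=R\bar x_i$ for all $i\notin S$, and under which $S$ can be reached from every state.*

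(b) *If $y\le Ry+\rho$ with $\rho\ge0$, then $\bar x\ge y-H\rho$.*

(c) *$\|R^{[m]}y-\bar x\|\le(H/m)\|y-\bar x\|$ for all $m\ge1$.*

PROOF. (a) By (2.1) some $x$ satisfies $x\le Rx$, and after subtracting a scalar also $x\le y$. The iterates decrease and dominate every such $x$. Their limit satisfies $\bar x=\min(y,R\bar x)$, which proves the first assertion.

Call an action at $i$ *tight* if its term in the minimum $R\bar x_i$ equals $\bar x_i$. Let $D$ be the set of states from which $S$ cannot be reached by tight actions. Tight actions at states of $D$ do not leave $D$, and $\bar x<y$ on $D$. A small constant can therefore be added to $\bar x$ on $D$ without violating $x\le y$ or $x\le Rx$. By maximality, $D$ is empty. At each state outside $S$, let $f$ choose the first action of a shortest tight path to $S$.

(b) The vector $e=y-\bar x$ vanishes on $S$ and satisfies $e\le\rho+P(f)e$ outside $S$. Thus $e_i\le\rho E_i\tau\le\rho H$.

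(c) The vectors $e(t)=R^{[t]}y-\bar x\ge0$ vanish on $S$ and satisfy $e(t+1)\le P(f)e(t)$ outside $S$. Thus $e(m)_i\le\Pr_i\{\tau>m\}\|e(0)\|$, and Markov's inequality applies. □

Call a pair $(g,v)$ *$\delta$-feasible* if

$$g\le Ug+\delta,\qquad g+v\le Tv+\delta .\tag{2.4}$$

For $\delta=0$ these are the constraints of the usual multichain linear program.

**LEMMA 2.** *If $(g,v)$ is $\delta$-feasible, there is a subharmonic $\hat g$ with*
$$g-2H\delta\le\hat g\le\min(g,g^*).$$
*Moreover, $g^*(\alpha)$ is continuous in $\alpha$.*

PROOF. Take $\hat g=U^{[\infty]}g-\delta$. The lower bound follows from lemma 1(b). By (2.4), $\Pi(f)(g-\delta)\le g(f)$ for all $f$, so (2.2) gives $\hat g\le g^*$.

At any design, $v=(T-g^*)^{[\infty]}0$ has $\|v\|\le H$ by lemma 1(b), and $(g^*,v)$ is 0-feasible. This pair is $\delta$-feasible at a second design $\alpha'$, where $\delta\to0$ uniformly as $|\alpha-\alpha'|\to0$. Hence $g^*(\alpha)\le g^*(\alpha')+2H\delta$, and the two designs may be interchanged. □

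The last lemma uses only the continuity of $F_0$. Part (a) rests on the change of variables of MINTY [16]. Part (b) is a form of the classical argument behind Jensen's lemma (cf. [8], lemma A.3).

Let $Z_\xi(h,\eta)$ be the number of points $x\in A\cap h\mathbb Z^d$ with $F_\xi(x)\le F_\xi^*+\eta$. Let $\mathcal E_t$ be the closed set of prices $\xi$ for which some $\alpha^*\in A$ satisfies

$$F_\xi(\alpha)\ge F_\xi(\alpha^*)+\tfrac t2|\alpha-\alpha^*|^2\qquad\text{for all }\alpha\in A.\tag{2.5}$$

**LEMMA 3.** *Let $\xi$ be uniformly distributed on $\Xi=\xi^0+[0,\sigma]^d$. Then*

(a) $EZ_\xi(h,\eta)\le2^d\big(1+h^{-1}\sqrt{2\eta/\sigma}\big)^d$;

(b) $\Pr\{\xi\in\mathcal E_t\}\ge(1-t/\sigma)^d$ *for* $0<t<\sigma$.

PROOF. (a) Write $\sigma^dEZ_\xi$ as the sum, over grid points $x$, of the volume of $\{\xi\in\Xi\mid F_\xi(x)\le F_\xi^*+\eta\}$. In the term of $x$, substitute $z=\xi-\sigma x$. All values of $z$ lie in one cube of side $2\sigma$.

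Suppose that $(x,\xi)$ and $(x',\xi')$ contribute to the same $z$. Adding $F_\xi(x)\le F_\xi(x')+\eta$ and $F_{\xi'}(x')\le F_{\xi'}(x)+\eta$ gives
$$\sigma|x-x'|^2=(\xi-\xi')\cdot(x-x')\le2\eta .$$
So at most $(1+h^{-1}\sqrt{2\eta/\sigma})^d$ grid points contribute to each $z$.

(b) Consider all pairs $(\zeta,x)$ such that $\zeta\in\xi^0+[t,\sigma]^d$ and $x$ minimizes $F_\zeta(\alpha)-\frac t2|\alpha|^2$ over $A$. Then $\xi=\zeta-tx$ lies in $\Xi$ and satisfies (2.5) with $\alpha^*=x$.

Two such pairs have $(\zeta-\zeta')\cdot(x-x')\le0$, and hence $|\zeta-\zeta'|\le|\xi-\xi'|$. A cube of side $\sigma-t$ is therefore the image of a subset of $\mathcal E_t\cap\Xi$ under a 1-Lipschitz map. Such a map does not increase volume. □

## 3. THE MODEL WITH A FIXED DESIGN

Put

$$W=10H^2/\mu,\qquad m=\lceil8HW\rceil .\tag{3.1}$$

Given a pair $(g,v)$ and a tolerance $\delta>0$, let $\Delta=5H\delta/\mu$ and $\theta=\delta/(8H)$. The *refinement step* computes, in $3m$ sweeps,

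$$r=\frac{T^mv-v}{m},\qquad g'=U^{[m]}\min(r,\,g+\Delta)-\theta,\qquad v'=(T-g')^{[m]}v.\tag{3.2}$$

The first part is ordinary value iteration. The second passes its estimate between recurrent classes, as decomposition methods do (cf. ASHOK et al. [2]). The third restores feasibility. The cap $g+\Delta$ deliberately limits the progress made in one step.

**THEOREM 1.** *Assume* (A2), *and let $(g,v)$ be $\delta$-feasible. Then*

(a) *$(g',v')$ is $\delta/8$-feasible;*

(b) *$\|g'-g\|\le W\delta$ and $\|v'-v\|\le W\delta$;*

(c) *$g_1'\ge\min(g_1^*,\ g_1+3H\delta)-\delta/4$.*

PROOF. Note that $2H\Delta=W\delta\le m\theta$. Take $\hat g$ from lemma 2, and define the comparison vector
$$g^\circ=U^{[\infty]}\min(g^*,g+\Delta).$$
By maximality, $g^\circ\ge\hat g$. We first show that

$$g_1^\circ\ge\min(g_1^*,\ g_1+3H\delta).\tag{3.3}$$

With the policy and the set of lemma 1(a), we have $g_1^\circ=E_1g^\circ(X_\tau)$. If $g^\circ(X_\tau)=g^*(X_\tau)$ almost surely, then $g_1^\circ\ge g_1^*$, because $g^*$ is subharmonic. Otherwise, by (A2), some state $j$ has $\Pr_1\{X_\tau=j\}\ge\mu$ and $g_j^\circ=g_j+\Delta\ge\hat g_j+\Delta$. In that case
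$$g_1^\circ\ge E_1\hat g(X_\tau)+\mu\Delta\ge\hat g_1+5H\delta\ge g_1+3H\delta .$$
This proves (3.3).

Next let $\gamma$ be any vector with $\gamma\le\min(g^*,g+\Delta)$. By (2.4), $v\le Tv-\gamma+2\Delta$. Lemma 1(b) therefore gives

$$v-W\delta\le(T-\gamma)^{[\infty]}v\le v.\tag{3.4}$$

Apply this to $v^\circ=(T-g^\circ)^{[\infty]}v$. For $t\ge0$,
$$T(v^\circ+tg^\circ)\ge Tv^\circ+tUg^\circ\ge v^\circ+(t+1)g^\circ .$$
Hence $T^mv\ge T^mv^\circ\ge v-W\delta+mg^\circ$, so that $r\ge g^\circ-\theta$. On the other hand, $\Pi(f)Tx\le g(f)+\Pi(f)x$ for all $x$ and $f$. Iterating this gives $\Pi(f)r\le g(f)$.

Put $y=\min(r,g+\Delta)$ and $z=U^{[\infty]}y$. The vector $g^\circ-\theta$ is subharmonic and lies below $y$. By maximality and (2.2),
$$g-\Delta+\theta\le g^\circ-\theta\le z\le\min(g^*,g+\Delta),$$
where the first inequality uses $g^\circ\ge g-2H\delta$. In particular $\|y-z\|\le2\Delta$, and lemma 1(c) gives

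$$z-\theta\le g'\le z.\tag{3.5}$$

It follows that $g'\ge g^\circ-2\theta$, which together with (3.3) proves (c). It also follows that $\|g'-g\|\le\Delta\le W\delta$ and $g'\le Uz\le Ug'+\theta$.

Finally, (3.4) applies to $w=(T-g')^{[\infty]}v$. Thus $v-W\delta\le w\le v'\le v$, which completes (b). By lemma 1(c), $v'\le w+HW\delta/m\le w+\delta/8$. Therefore
$$g'+v'\le Tw+\delta/8\le Tv'+\delta/8,$$
which completes (a). □

## 4. THE MODEL WITH A VARIABLE DESIGN

Let

$$M=\lceil5dLW\rceil,\qquad h_n=2^{-n}/M,\qquad\delta_n=4^{-n}.\tag{4.1}$$

The grid $G_n=A\cap h_n\mathbb Z^d$ divides $A$ into closed *cells* of level $n$. The scheme stores a pair $(g^n(x),v^n(x))$ at every vertex $x$ of every *live* cell. It estimates $F_\xi(x)$ by
$$\hat F_n(x)=g_1^n(x)+\xi\cdot x.$$

**Step 0.** Set $n=0$. All cells are live, and all pairs are $(0,0)$.

**Step 1.** Let $\alpha_n$ minimize $\hat F_n$ over the vertices of live cells, and put $b_n=\hat F_n(\alpha_n)$. Call such a vertex $x$ *promising* if $\hat F_n(x)\le b_n+3H\delta_n$.

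**Step 2.** Split each live cell that has a promising vertex into its $2^d$ subcells. These are the live cells of level $n+1$.

**Step 3.** At each of their vertices $x$, interpolate the pairs of level $n$ multilinearly. Apply (3.2) to the result, with the data of design $x$ and $\delta=\delta_n$. This gives $(g^{n+1}(x),v^{n+1}(x))$. Increase $n$ and return to step 1.

Thus every trial design receives $3m$ sweeps per level, whatever the accuracy. Let $s(\varepsilon)$ be the total number of sweeps needed to reach the first level with $6H\delta_n\le\varepsilon$.

**THEOREM 2.** *Assume* (A1) *and* (A2).

(a) *For every $\xi$ and $n$,*
$$b_n-2H\delta_n\le F_\xi^*\le b_n+\delta_n,\qquad F_\xi(\alpha_n)\le F_\xi^*+6H\delta_n .$$
*Moreover, $s(\varepsilon)\le6m(25M)^d(H/\varepsilon)^{d/2}$.*

(b) *If $\xi$ is uniform on a cube $\xi^0+[0,\sigma]^d$ and $0<\varepsilon\le\sigma\le1$, then*
$$E\,s(\varepsilon)\le3m(45M)^d(H/\sigma)^{d/2}\big(4+\log_4(\sigma/\varepsilon)\big).$$

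(c) *For Lebesgue-almost every $\xi$, the optimal design $\alpha^*$ is unique, $|\alpha_n-\alpha^*|=O(2^{-n})$, and the number of sweeps per level is bounded. Hence $\alpha_n\to\alpha^*$ and $b_n\to F_\xi^*$ geometrically in the total number of sweeps.*

(d) *For the prices in* (c), *add one sweep per level, starting from any $x(0)$:*
$$x(n+1)_i=\min_{k\in K(i)}\Big[c_i^k(\alpha_n)+\tfrac12x(n)_i+\tfrac12\sum_jP_{ij}^k(\alpha_n)x(n)_j\Big].$$
*Then $x(n)-ng^*(\alpha^*)$ converges geometrically. For all large $n$, every policy attaining these minima is average optimal at $\alpha^*$.*

PROOF. For the analysis, carry out step 3 at all points of $G_{n+1}$, and extend each $(g^n,v^n)$ to $A$ by multilinear interpolation on the cells of level $n$. These functions do not depend on $\xi$. They agree with the computed ones on live cells, since the parent of a live cell is live. We first prove by induction that

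$$(g^n(\alpha),v^n(\alpha))\text{ is }\delta_n\text{-feasible at }\alpha,\qquad\text{for every }\alpha\in A.\tag{4.2}$$

For $n=0$ this follows from $c\ge0$. Suppose it holds up to level $n$, and let $t\le n$. The difference $v^{t+1}-v^t$ is multilinear on the cells of level $t+1$. By theorem 1(b), its norm at their vertices is at most $W\delta_t$. Summing over $t$ gives, on every cell of level $n+1$,

$$\|v^{n+1}\|\le\tfrac43W,\qquad\|\partial_lv^{n+1}\|\le\sum_{t\ge0}\frac{2W\delta_t}{h_{t+1}}=8WM,\qquad\partial_l^2v^{n+1}=0.\tag{4.3}$$

The same bounds hold for $g^{n+1}$. On such a cell, let $u$ be any of the slack functions
$$\sum_jP_{ij}^kg_j^{n+1}-g_i^{n+1},\qquad c_i^k+\sum_jP_{ij}^kv_j^{n+1}-v_i^{n+1}-g_i^{n+1}.$$
By (A1), (4.3) and (4.1),
$$|\partial_l^2u|\le L^2+\tfrac43WL^2+16LWM\le17LWM\le4M^2/d .$$
At the vertices, theorem 1(a) gives $u\ge-\delta_n/8=-\delta_{n+1}/2$. By (2.3), throughout the cell,
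$$u\ge-\tfrac12\delta_{n+1}-\tfrac12M^2h_{n+1}^2=-\delta_{n+1}.$$
This proves (4.2). By lemma 2 we conclude that

$$\hat F_n\le F_\xi+2H\delta_n\qquad\text{on }A.\tag{4.4}$$

In the other direction, we claim that

$$\hat F_n(x)\ge\min\big(F_\xi(x),\ F_\xi^*+8H\delta_n\big)-\delta_n,\qquad x\in G_n.\tag{4.5}$$

For $n=0$ this holds because $g_1^*\le1$. If it holds for $n$, then $\hat F_n\ge F_\xi^*-\delta_n$ on $G_n$, and hence on $A$ by multilinearity. For $x\in G_{n+1}$, theorem 1(c) now gives
$$\hat F_{n+1}(x)\ge\min\big(F_\xi(x),\ \hat F_n(x)+3H\delta_n\big)-\delta_{n+1}\ge\min\big(F_\xi(x),\ F_\xi^*+2H\delta_n\big)-\delta_{n+1}.$$
Since $2H\delta_n=8H\delta_{n+1}$, this is (4.5) for $n+1$.

(a) Suppose that a live cell of level $n$ contains an optimal design, as is the case for $n=0$. By (4.4) and multilinearity, one of its vertices has $\hat F_n\le F_\xi^*+2H\delta_n$. Together with (4.5) this gives
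$$F_\xi^*-\delta_n\le b_n\le F_\xi^*+2H\delta_n.$$
That vertex is therefore promising, and the optimal design lies in a live cell of level $n+1$. So the bounds hold for all $n$.

A promising vertex has $\hat F_n(x)\le F_\xi^*+5H\delta_n$. By (4.5),

$$F_\xi(x)\le F_\xi^*+6H\delta_n\qquad\text{for every promising }x,\tag{4.6}$$

and in particular for $x=\alpha_n$.

Put $Z_n=Z_\xi(h_n,6H\delta_n)$. The cells around one vertex contain at most $5^d$ points of $G_{n+1}$. Hence the passage from level $n$ to level $n+1$ takes at most $3m5^dZ_n$ sweeps. The bound on $s(\varepsilon)$ follows by summing the trivial estimate $Z_n\le(2^{n+1}M)^d$ over the levels with $4^n<6H/\varepsilon$.

(b) By lemma 3(a), for every $n$,
$$EZ_n\le2^d\big(1+M\sqrt{12H/\sigma}\big)^d\le(9M)^d(H/\sigma)^{d/2}.$$
By the trivial estimate, the last expression also bounds the sum of $Z_n$ over all levels with $4^n\le H/\sigma$. At most $1+\log_4(6\sigma/\varepsilon)$ further levels have $4^n<6H/\varepsilon$.

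(c) By lemma 3(b), almost every $\xi$ lies in $\mathcal E_t$ for some $t>0$. Then $\alpha^*$ is unique. By (2.5), every point counted in $Z_n$ lies within $2^{-n}\sqrt{12H/t}$ of $\alpha^*$. This applies to $\alpha_n$ by (4.6). It also gives $Z_n\le(1+2M\sqrt{12H/t})^d$ for all $n$.

(d) We use theorem 2, parts (b), (d) and (g), of [10]. It assumes that the data of undiscounted value iteration converge geometrically, and that every policy of the limit problem is aperiodic. It concludes that $x(n)-ng^*$ converges geometrically, and that the policies attaining the extrema are eventually optimal for the limit problem.

Here the data converge geometrically by (c) and (A1). Replacing $P(f)$ by $\frac12(I+P(f))$ makes every policy aperiodic and leaves $g(f)$ unchanged. □

The orders in parts (a) and (b) cannot be improved, even when there is nothing to control. Consider the problems with one state and one action, with $0\le c\le1$ and $|\partial_l^2c|\le1$. They satisfy (A1) and (A2) with $L=H=\mu=1$.

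A *pointwise method* learns about $c$ only by asking for its value and its first two derivatives at designs of its choice. For every such $c$ and every $\xi$, it must stop with a number within $\varepsilon$ of $F_\xi^*$. The proof below is the familiar hidden-bump argument (cf. BACHOC, CESARI and GERCHINOVITZ [3]).

**THEOREM 3.**

(a) *Let $\sigma\le1/(240d)$, $\varepsilon\le\sigma/16$ and $c(\alpha)=\frac12+\frac\sigma2|\alpha|^2$. For every $\xi\in[-\sigma,0]^d$, every pointwise method inspects at least*
$$\lfloor(240d\sigma)^{-1/2}\rfloor^d\,\big(\lfloor\log_4(\sigma/\varepsilon)\rfloor-1\big)$$
*designs.*

(b) *For $c=\frac12$, $\xi=0$ and $\varepsilon\le1/72$, it inspects at least $\lfloor(72\varepsilon)^{-1/2}\rfloor^d$ designs.*

PROOF. On a cube with centre $x$ and side $2w$, let
$$\psi(\alpha)=a\prod_l\big(1-(\alpha_l-x_l)^2/w^2\big)^3,$$
and let $\psi=0$ elsewhere. This function is $C^2$, and $|\partial_l^2\psi|\le6a/w^2$. Suppose that $c-\psi$ is admissible and has an optimal value lower by at least $3\varepsilon$. Then the method must inspect an interior point of the cube, since otherwise it returns the same number for both problems.

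(a) Here $\alpha^*=-\xi/\sigma$ and $F_\xi-F_\xi^*=\frac\sigma2|\alpha-\alpha^*|^2$. Put $e_l=1$ if $\alpha_l^*\le\frac12$, and $e_l=-1$ otherwise. For $r=\frac14,\frac18,\dots$ with $\sigma r^2\ge\varepsilon$, the cubes
$$\{\alpha\mid r\le e_l(\alpha_l-\alpha_l^*)\le2r\text{ for all }l\}$$
lie in $A$ and have disjoint interiors. On each of them $F_\xi\le F_\xi^*+2d\sigma r^2$. Bumps with $a=5d\sigma r^2$ and $w=r\sqrt{60d\sigma}$ therefore have the required properties. Each cube holds $\lfloor r/(2w)\rfloor^d$ such bumps with disjoint interiors.

(b) Take $a=3\varepsilon$ and $w=\sqrt{18\varepsilon}$. □

Part (b) shows that a logarithmic bound on the work must exclude some prices. Nor can (A2) simply be omitted:

EXAMPLE 4. State 1 costs 1 per period and is left with probability $\alpha$ for a cost-free absorbing state. Then $g_1^*(0)=1$, while $g_1^*(\alpha)=0$ for $\alpha>0$. No optimal design exists for any $\xi>0$.

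## 5. EXACT SOLUTION IN SMOOTHED POLYNOMIAL TIME

The numbers $H$ and $1/\mu$ may be exponential in the size of the problem. They disappear if the trial MDP's are solved by linear programming, which gives $g^*$ and an optimal policy in polynomial time (cf. [18], section 9.3). In place of (A1) and (A2), assume:

**(B)** The family is $C^2$ and has fixed support. For a given integer $\Lambda\ge1$, all $l$ and $s=1,2$, we have $|\partial_l^sc_i^k|\le\Lambda^s$, and $|\partial_l^s\log P_{ij}^k|\le\Lambda^s$ for the nonzero $P_{ij}^k$.

Transition probabilities may be arbitrarily small under (B). For instance, the transitions in example 2 are often constants, parameters, or complements of parameters. With costs independent of the design and parameters confined to $[\eta,1-\eta]$, one may then take $\Lambda=\lceil1/\eta\rceil$.

**THEOREM 4.** *Assume* (B), *and let $\Xi=\xi^0+[0,\sigma]^d$ with $0<\sigma\le1$.*

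(a) *There is a method that returns an $\varepsilon$-optimal design for every $\xi$ and every $0<\varepsilon\le1$. For $\xi$ uniform on $\Xi$, the expected number of MDP's it solves is at most*
$$2^d+\big(30N\Lambda\sqrt{d/\sigma}\big)^d\,\lceil\log_4(dN^2\Lambda^2/\varepsilon)\rceil .$$

(b) *Fix $d$. Let the data be densely encoded polynomials with rational coefficients, and let $\Xi$ be rational. Let $\ell$ be the encoding length of the data, $\Lambda$ and $\Xi$. There is an algorithm that returns, for every rational $\xi$, an exactly optimal design (with algebraic coordinates) and an optimal policy for it.*

*Moreover, there is a polynomial $B=B(\ell)$ with the following property. If $\xi$ is uniform on $\xi^0+\sigma2^{-B}\{0,\dots,2^B-1\}^d$, then for every $0<\rho<1$, with probability at least $1-\rho$, the running time is bounded by a fixed polynomial in $\ell$, $\Lambda$, $1/\sigma$ and $1/\rho$.*

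PROOF. (a) Fix a policy $f$. A *forest* is a cycle-free set of possible transitions under $f$, with at most one leaving each state. Its weight is the product of their probabilities. Draw a forest with the maximal number of arcs, with probability proportional to its weight. The Markov chain tree theorem (ANANTHARAM and TSOUCAS [1]) states that $\Pi(f)_{1j}$ is the probability that the path from state 1 in this forest ends at $j$. SOLAN [20] used formulas of this kind for first-order perturbation bounds; we need the second order.

By fixed support, the set of forests does not depend on $\alpha$. Let $u$ be the logarithm of the weight of the random forest, and let $c$ be the one-step cost at the end of the path. Then $g(f)_1=Ec$. Writing primes for $\partial_l$, we have $(EY)'=EY'+\operatorname{Cov}(Y,u')$ for every smooth $Y$. Hence
$$g(f)_1''=Ec''+2\operatorname{Cov}(c',u')+\operatorname{Cov}(c,u'')+E\big[(c-Ec)(u'-Eu')^2\big].$$
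Since $|u'|\le N\Lambda$ and $|u''|\le N\Lambda^2$, it follows that

$$|\partial_l^2g(f)_1|\le5N^2\Lambda^2.\tag{5.1}$$

Put $\eta_n=dN^2\Lambda^24^{-n}$. Apply (2.3) to each policy and minimize over policies. On a cell of side $2^{-n}$, the function $F_\xi$ is then at least its smallest vertex value minus $\eta_n$.

Now proceed as in section 4, with mesh $2^{-n}$ and exact values of $F_\xi$. Call a vertex promising if its value is at most $b_n+\eta_n$. As before, an optimal design always lies in a live cell, and $F_\xi^*\le b_n\le F_\xi^*+\eta_n$. Level $n+1$ requires at most $5^dZ_\xi(2^{-n},2\eta_n)$ solutions. Stop when $\eta_n\le\varepsilon$, and apply lemma 3(a).

(b) We use quantifier elimination in a fixed number of real variables (BASU, POLLACK and ROY [4], chs. 13 and 14). A formula with $s$ real polynomials of degree at most $D$ is equivalent to a quantifier-free formula with $(sD)^{O(1)}$ polynomials of degree $D^{O(1)}$. For rational coefficients, this formula can be computed in polynomial time, as can an algebraic point of the set it defines, if that set is nonempty.

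For each $f$, the forest formula writes $g(f)_1$ as a ratio of polynomials in $\alpha$ whose denominator is positive on $A$. By the matrix-tree theorem, the denominator is the lowest nonzero coefficient in $t$ of $\det(tI+I-P(f))$. The numerator is the coefficient of the same power in $t[\operatorname{adj}(tI+I-P(f))c(f)]_1$. Both can be computed in polynomial time.

*The algorithm.* Each number $\phi(f)=\min_{\alpha\in A}[g(f)_1+\xi\cdot\alpha]$ is thus a root of a nonzero integer polynomial of polynomial degree and bit length. By root separation ([4], ch. 10), two distinct such numbers differ by more than $2^{-q}$. Here $q$ is a fixed polynomial in $\ell$ and the length of $\xi$.

Run the method of (a) with $\varepsilon=2^{-q}$, and let $f$ be an optimal policy at the design returned. Then $\phi(f)\le F_\xi^*+2^{-q}$ and $F_\xi^*=\min_{f'}\phi(f')$, so $\phi(f)=F_\xi^*$. Compute an exact minimizer for this $f$.

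In parallel, compute and compare $\phi(f)$ for all policies, of which there are at most $2^\ell$. Stop when either computation has produced an optimal design and policy.

*The running time.* For $\rho<2^{-\ell}$ the enumeration already meets the bound. Otherwise put $t=\sigma\rho/(2d)$. If $\xi\in\mathcal E_t$, then (2.5) gives
$$Z_\xi(2^{-n},2\eta_n)\le\big(1+4N\Lambda\sqrt{d/t}\big)^d\qquad\text{for all }n,$$
so the running time is polynomial. Under the continuous uniform law, $\Pr\{\xi\notin\mathcal E_t\}\le\rho/2$ by lemma 3(b).

It remains to pass to the discrete law. Membership in $\mathcal E_t$ is expressed by
$$\exists\alpha^*\in A\ \ \forall\alpha\in A\quad\bigvee_f\bigwedge_{f'}\Big[g(f',\alpha)_1+\xi\cdot\alpha\ge g(f,\alpha^*)_1+\xi\cdot\alpha^*+\tfrac t2|\alpha-\alpha^*|^2\Big].$$
After clearing denominators, this formula has at most $4^\ell+4d$ polynomials, of degree polynomial in $\ell$. Hence $\mathcal E_t$ meets each line parallel to an axis in at most $J=2^{O(\ell)}$ intervals, uniformly in $t$.

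Replacing one continuous coordinate of $\xi$ by a discrete one therefore changes the probability of $\mathcal E_t$ by at most $J2^{-B}$. Choose $B$ so that $dJ2^{-B}\le2^{-\ell-1}\le\rho/2$, and replace the coordinates one at a time. □

## APPENDIX

We record the reductions to (1.1) mentioned in section 1.

*Design cost and initial state.* A $C^2$ design cost per period is added to all one-step costs, which are then shifted and scaled into $[0,1]$. The prices are scaled accordingly. An initial distribution $p(\alpha)$ becomes the transition law out of a new, cost-free starting state.

*Discounting.* Let $V(\alpha)$ be the minimal discounted cost, with discount factor $\beta<1$. Adjoin two absorbing states, with costs 1 and 0. Under action $k$ in state $i$, enter them with probabilities $(1-\beta)(1+c_i^k)/3$ and $(1-\beta)(2-c_i^k)/3$ respectively, and move to $j$ with probability $\beta P_{ij}^k$. Then
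$$g_i^*=\tfrac13\big(1+(1-\beta)V_i\big).$$
Fixed support is preserved, and $L$ and $\Lambda$ change by factors independent of $\beta$. If all $p_j(\alpha)\ge p_0>0$, then (A2) holds without any condition on the support, with $H=1+(1-\beta)^{-1}$ and $\mu=p_0(1-\beta)/3$. For discounted problems, a coarse-to-fine organization like that of section 4, on grids of states instead of designs, goes back to CHOW and TSITSIKLIS [7].

*Mean and variance.* Let a unichain MDP have costs $r_i^k\in[0,1]$, and let $E_f$ and $\operatorname{Var}_f$ refer to the steady state under $f$. For $0\le\lambda\le\lambda_0$, the usual device of an auxiliary mean (cf. [21]) gives
$$\operatorname{Var}_fr+\lambda E_fr=\tfrac14\lambda^2+\min_{-\lambda_0/2\le y\le1}\big[E_f(r-y)^2+\lambda y\big].$$
Put $w=1+\lambda_0/2$, $y=w\alpha-\lambda_0/2$, $c_i^k=(r_i^k-y)^2/w^2$ and $\xi=\lambda/w$. This is (1.1) with $d=1$, fixed support and $L=\Lambda=2$. By theorem 2, value iteration finds the global mean-variance optimum over stationary pure policies at a geometric rate, for almost every weight $\lambda$. By theorem 4, for rational data, perturbing $\lambda$ alone makes its exact computation smoothed polynomial.
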